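\documentclass{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,stmaryrd}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\T}{\mathcal{T}}
\newcommand{\V}{\mathbb{V}_{\ell}}
\newcommand{\uh}{\bar{\mathfrak{u}}_{\ell}}
\newcommand{\ee}{\mathfrak{e}}
\newcommand{\Linf}{L^{\infty}(\Omega)}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Sharp estimates for an unregularized control problem]{The sharp reliability exponent for an unregularized optimal control problem with smooth data on convex polygons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2010]{Primary 49M25, 65N15, 65N30}
\keywords{optimal control problems, bang-bang control, singular controls, a posteriori analysis, sublevel set estimates}

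\begin{abstract}
We study the variational discretization, with piecewise linear elements, of a box-constrained tracking problem for the Poisson equation without Tikhonov term. Fuica proved that a residual estimator for this scheme is reliable, with a H\"older exponent, if the optimal adjoint state satisfies a measure condition. We remove this condition on convex polygons, for a source in $L^q$ and a desired state in $W^{2,q}$ with $q>2$. Let $\xi$ be the sum of the estimator and an explicit mesh term. On every shape regular mesh with $\xi\le1$, the errors in the state and in the adjoint state are $O(\xi^{2/3})$. The same holds on convex polyhedra if $q>3$ and the measure condition holds, with exponent $1/3$, near the edges. For quasi-uniform meshes and an adjoint state in $W^{4,3d/2}$, where $d$ is the dimension, we obtain the order $h^{3/2}$ up to a logarithm. Two planar examples show that neither exponent can be increased.
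\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

This work asks how well a residual estimator controls the error of an unregularized optimal control problem when the structure of the optimal control is unknown. Let $\Omega\subset\mathbb{R}^d$, $d\in\{2,3\}$, be a bounded convex polygon or polyhedron, let $f,y_\Omega\in L^2(\Omega)$, and let $a<b$. The problem is to minimize
\begin{equation}\label{eq:ocp}
J(u):=\tfrac12\|y_u-y_\Omega\|_{L^2(\Omega)}^2,\qquad -\Delta y_u=u+f\ \text{ in }\Omega,\quad y_u=0\ \text{ on }\partial\Omega,
\end{equation}
over $\mathbb{U}_{ad}:=\{u\in L^2(\Omega):a\le u\le b\text{ a.e.}\}$.

The functional $J$ is not strongly convex in $L^2(\Omega)$. Error analyses usually compensate for this with a \emph{measure condition} on the optimal adjoint state $\bar p$: for some $\beta\in(0,1]$ and $\mathfrak{C}>0$,
\begin{equation}\label{eq:measure}
|\{x\in\Omega:|\bar p(x)|\le t\}|\le\mathfrak{C}t^\beta\qquad\forall t>0.
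\end{equation}
This is a hypothesis on the unknown solution, and it forces the optimal control to be bang-bang. Deckelnick and Hinze \cite{DH} used it in their a priori analysis of the variational discretization \cite{Hinze}. Without it, the a priori order available for the state is $h$. We refer to \cite{DH} and, for semilinear equations, to \cite{CM,Jork}.

The a posteriori analysis of \eqref{eq:ocp} goes back to Wachsmuth \cite{W13,W15}, who treated regularization and discretization together. The work closest to ours is that of Fuica \cite{Fuica}. It combines an $L^2$-estimator for the state equation and a maximum norm estimator for the adjoint equation into a quantity that we call $\eta_\ell$, and it proves that the indicators are locally efficient. Under \eqref{eq:measure}, its reliability result \cite[Theorem 3.1]{Fuica} reads
\begin{equation}\label{eq:fuica}
\|\bar u-\uh\|_{L^1(\Omega)}\lesssim\eta_\ell^\beta,\qquad
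\|\bar y-\bar y_\ell\|_{L^2(\Omega)}+\|\bar p-\bar p_\ell\|_{\Linf}\lesssim\eta_\ell+\eta_\ell^\beta .
\end{equation}
Fuica and Jork later considered semilinear equations \cite{FJ25} and the Navier--Stokes equations \cite{FJ26}, under growth conditions that also force a bang-bang structure. For regularized problems, upper and lower bounds are given in \cite{GKVW}, with a gap that grows as the regularization parameter decreases. The usual energy argument, as found in \cite{DH,W15}, raises the second exponent in \eqref{eq:fuica} to $(1+\beta)/2$, and it gives $1/2$ without \eqref{eq:measure}; see Remark \ref{rmk:standard}. We regard these exponents as known and compare our results with them.

We keep the scheme and the estimator of \cite{Fuica}, and we show that smoothness of the data can take the place of \eqref{eq:measure}. Let $h$ be the local mesh size and put $\xi_\ell:=\eta_\ell+\|h^2\|_{L^2(\Omega)}+h_{\max}^3$. Our results are the following.
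\begin{itemize}
\item Let $d=2$, $f\in L^q(\Omega)$, and $y_\Omega\in W^{2,q}(\Omega)$ with $q>2$. On all shape regular meshes, and with no assumption on the solution,
\[
\|\bar y-\bar y_\ell\|_{L^2(\Omega)}+\|\bar p-\bar p_\ell\|_{\Linf}\lesssim\eta_\ell+\xi_\ell^{2/3}.
\]
For $d=3$ and $q>3$ we need, in addition, \eqref{eq:measure} with $\beta=1/3$ in some neighborhood of the edges of $\Omega$. If \eqref{eq:measure} also holds in $\Omega$ with some $\beta<1/3$, the exponent for the control rises from $\beta$ to $4\beta/(3+3\beta)$. See Lemma \ref{lem:sufficient} and Theorem \ref{thm:main}.
\item If $\bar p\in W^{4,3d/2}(\Omega)$ and the meshes are quasi-uniform, the errors in the state and the adjoint state are $O(h^{3/2}|\log h|)$; see Theorem \ref{thm:uniform}. This improves on the order $h$, and on the order $h^{1+\beta}$ for $\beta<1/2$.
\item The exponents $2/3$ and $3/2$ are optimal, already for fixed data on the unit square; see Theorem \ref{thm:sharp}.
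\end{itemize}
The mesh term in $\xi_\ell$ is often dominated by $\eta_\ell$. This happens, for instance, if $d=2$, $f=0$, $ab\ne0$, and the discrete control is bang-bang.

The proof uses the fact that the local error in the adjoint equation is governed by $h^2|D^2\bar p|$. Where $D^2\bar p$ is large, the sublevel sets of $|\bar p|$ are automatically thin. Where it is small, so is the local error. The remaining obstacle is pollution from distant elements, which need not be small. It is, however, discrete harmonic, so that it can be tested with the error in the state instead of the error in the control.

Section \ref{sec:ocp} describes the problem and the scheme. The upper bounds are proved in section \ref{sec:apost}, and the two examples are constructed in section \ref{sec:examples}.

\subsection{Notation}
We write $(\cdot,\cdot)_D$ and $\|\cdot\|_D$ for the inner product and the norm of $L^2(D)$, and $|D|$ for the measure of $D$. The constant hidden in $A\lesssim B$ may depend on the data, hence on $\bar p$, and on the shape regularity constant. It does not otherwise depend on the mesh or on the discrete solution.

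\section{The optimal control problem}\label{sec:ocp}

\subsection{Weak formulation}
For $g\in L^2(\Omega)$, let $Sg\in H_0^1(\Omega)$ be the weak solution of $-\Delta Sg=g$. The operator $S$ is self-adjoint on $L^2(\Omega)$, and convexity gives $\|Sg\|_{\Linf}\lesssim\|Sg\|_{H^2(\Omega)}\lesssim\|g\|_\Omega$. Problem \eqref{eq:ocp} has exactly one solution $\bar u\in\mathbb{U}_{ad}$. With $\bar y:=S(\bar u+f)$ and $\bar p:=S(\bar y-y_\Omega)$, it is characterized by
\begin{equation}\label{eq:opt}
\bar u=a\ \text{ a.e. in }\{\bar p>0\},\qquad \bar u=b\ \text{ a.e. in }\{\bar p<0\};
\end{equation}
see \cite[Theorem 1.1 and Remark 1.2]{DH}.

\subsection{Finite element approximation}
Let $\mathbb{T}$ be a shape regular family of conforming partitions of $\overline\Omega$ into closed simplices. We impose no restriction on their grading. For $\T_\ell\in\mathbb{T}$ we set $h|_T:=h_T:=\operatorname{diam}T$, and we let $h_{\min}$ and $h_{\max}$ be the extreme values of $h$. The interior sides of $T$ form the set $\mathcal{E}_T$, and $\llbracket\nabla v\cdot\mathbf{n}\rrbracket$ is the jump of the normal derivative of $v$ across a side.

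Let $\V\subset H_0^1(\Omega)$ be the space of continuous piecewise linear functions, $I_\ell$ the Lagrange interpolation operator, and $R_\ell:H_0^1(\Omega)\to\V$ the Ritz projection. The operator $S_\ell:=R_\ell S$ is self-adjoint on $L^2(\Omega)$, and
\begin{equation}\label{eq:L2}
\|(S-S_\ell)g\|_\Omega\lesssim h_{\max}^2\|g\|_\Omega .
\end{equation}
We use elementwise interpolation and inverse estimates \cite{BS} without comment.

The semi-discrete problem is to minimize $\frac12\|S_\ell(\mathfrak{u}+f)-y_\Omega\|_\Omega^2$ over $\mathfrak{u}\in\mathbb{U}_{ad}$. Throughout, $\uh$ is any of its solutions, $\bar y_\ell:=S_\ell(\uh+f)$, and $\bar p_\ell:=S_\ell(\bar y_\ell-y_\Omega)$. The optimality condition is
\begin{equation}\label{eq:opth}
\uh=a\ \text{ a.e. in }\{\bar p_\ell>0\},\qquad \uh=b\ \text{ a.e. in }\{\bar p_\ell<0\}.
\end{equation}

\section{A posteriori error estimates}\label{sec:apost}

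Section \ref{sec:rel} deals with arbitrary meshes in $\mathbb{T}$, and section \ref{sec:uniform} with quasi-uniform ones.

\subsection{Reliability}\label{sec:rel}

\subsubsection{Auxiliary upper bounds}
The estimators of \cite{Fuica} are
\begin{align*}
\eta_{st,2}^2&:=\sum_{T\in\T_\ell}\Big(h_T^4\|\uh+f\|_T^2+\sum_{e\in\mathcal{E}_T}h_T^3\|\llbracket\nabla\bar y_\ell\cdot\mathbf{n}\rrbracket\|_e^2\Big),\\
\eta_{adj,\infty}&:=\max_{T\in\T_\ell}\Big(h_T^{2-\frac d2}\|\bar y_\ell-y_\Omega\|_T+h_T\max_{e\in\mathcal{E}_T}\|\llbracket\nabla\bar p_\ell\cdot\mathbf{n}\rrbracket\|_{L^\infty(e)}\Big).
\end{align*}
With $\iota_\ell:=1+|\log h_{\min}|$, we define
\[
\eta_\ell:=\eta_{st,2}+\iota_\ell\eta_{adj,\infty},\qquad \xi_\ell:=\eta_\ell+\|h^2\|_\Omega+h_{\max}^3 .
\]
Let $\hat y:=S(\uh+f)$ and $\hat p:=S(\bar y_\ell-y_\Omega)$, so that $\bar y_\ell=R_\ell\hat y$ and $\bar p_\ell=R_\ell\hat p$. We abbreviate
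\[
w:=\uh-\bar u,\quad \varepsilon_y:=\bar y_\ell-\bar y,\quad \ee:=\hat p-\bar p_\ell,\quad G:=\|Sw\|_\Omega^2+\int_\Omega|\bar p|\,|w| .
\]
Since $|w|\le b-a$, we have $G\lesssim1$. The estimates for the Poisson problem in \cite[Section 2.4]{AO} and \cite[Lemma 4.2]{AORS} give
\begin{equation}\label{eq:poisson}
\|\hat y-\bar y_\ell\|_\Omega\lesssim\eta_{st,2},\qquad \|\ee\|_{\Linf}\lesssim\iota_\ell\eta_{adj,\infty}.
\end{equation}

\begin{lemma}[basic estimates]\label{lem:basic}
For every measurable $U\subset\Omega$ and every $t>0$,
\begin{gather}
G\le\|\hat y-\bar y_\ell\|_\Omega^2+2(\ee,w)_\Omega,\label{eq:G}\\
\|\varepsilon_y\|_\Omega\le G^{\frac12}+\|\hat y-\bar y_\ell\|_\Omega,\qquad
\|\bar p-\bar p_\ell\|_{\Linf}\lesssim\|\varepsilon_y\|_\Omega+\|\ee\|_{\Linf},\label{eq:errors}\\
\|w\|_{L^1(U)}\le(b-a)\,|U\cap\{|\bar p|\le t\}|+G/t.\label{eq:mass}
\end{gather}
\end{lemma}
\begin{proof}
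The identities $\varepsilon_y=Sw-(\hat y-\bar y_\ell)$ and $\bar p-\bar p_\ell=\ee-S\varepsilon_y$ imply \eqref{eq:errors}. By \eqref{eq:opt} and \eqref{eq:opth}, $\bar pw=|\bar p||w|$ and $\bar p_\ell w\le0$ a.e. Therefore
\[
\int_\Omega|\bar p||w|\le(\bar p-\bar p_\ell,w)_\Omega=(\ee,w)_\Omega-\|Sw\|_\Omega^2+(\hat y-\bar y_\ell,Sw)_\Omega,
\]
and Young's inequality yields \eqref{eq:G}. For \eqref{eq:mass}, use $|w|\le|\bar p||w|/t$ where $|\bar p|>t$.
\end{proof}

\begin{remark}[known exponents]\label{rmk:standard}
From \eqref{eq:poisson}, \eqref{eq:G}, and $G\lesssim1$ we always have $G\lesssim\eta_\ell$. Under \eqref{eq:measure}, optimizing $t$ in \eqref{eq:mass} gives
\begin{equation}\label{eq:control}
\|w\|_{L^1(\Omega)}\lesssim G^{\frac{\beta}{1+\beta}},
\end{equation}
and then \eqref{eq:G} gives $G\lesssim\eta_\ell^{1+\beta}$. In view of \eqref{eq:errors}, these are the exponents $1/2$ and $(1+\beta)/2$ mentioned in section \ref{sec:intro}.
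\end{remark}

\subsubsection{Sublevel sets of the adjoint state}
We work under the following local alternative, where $B_x$ denotes an open ball centered at $x$:
\begin{equation}\label{eq:A}\tag{A}
\begin{gathered}
\text{for every $x\in\overline\Omega$ there is $B_x$ such that }\ \bar p\in W^{4,q}(B_x\cap\Omega)\ \text{for some }q>d,\\
\text{or }\ |B_x\cap\{|\bar p|\le t\}|\lesssim t^{1/3}\ \text{for all }t>0.
\end{gathered}
\end{equation}
It allows $\bar p$ to vanish on open sets. To verify it, we use van der Corput's sublevel set estimate \cite[Section 2]{CCW}: if $g$ is of class $C^j$ on an interval and $|g^{(j)}|\ge\lambda>0$ there, then
\begin{equation}\label{eq:vdC}
|\{|g|\le t\}|\le C_j(t/\lambda)^{1/j}\qquad\forall t>0 .
\end{equation}

\begin{lemma}[validity of \eqref{eq:A}]\label{lem:sufficient}
Let $f\in L^q(\Omega)$ and $y_\Omega\in W^{2,q}(\Omega)$ with $d<q<\infty$.
\begin{enumerate}
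\item[(i)] If $d=2$, then \eqref{eq:A} holds.
\item[(ii)] If $d=3$, then \eqref{eq:A} holds provided that $|O\cap\{|\bar p|\le t\}|\lesssim t^{1/3}$ for all $t>0$ and some open set $O$ containing the closed edges of $\Omega$.
\item[(iii)] If $\Omega$ is a rectangle or a rectangular box and $y_\Omega|_{\partial\Omega}=0$, then $\bar p\in W^{4,q}(\Omega)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Local regularity in the interior and up to flat parts of the boundary \cite[Chapter 9]{GT}, applied first to $\bar y$ and then to $\bar p$, shows that $\bar p$ is of class $W^{4,q}$ away from vertices and edges. This proves (ii). In (iii), the odd periodic extension of $y_\Omega$ lies in $W^{2,q}_{\rm loc}(\mathbb{R}^d)$, and interior regularity applies to the extensions of $\bar y$ and $\bar p$.

For (i), consider a vertex with angle $\omega<\pi$. Use a complex coordinate $z$ centered there, with $\theta:=\arg z\in(0,\omega)$ in $\Omega$. After decreasing $q>2$, we have $\bar y\in W^{2,q}(\Omega)$ \cite[Theorem 4.4.3.7]{Grisvard}, and for no angle $\omega$ of $\Omega$ does a multiple of $\pi/\omega$ lie in $(3,4-2/q]$. Since $\Delta\bar p\in W^{2,q}(\Omega)$, the corner expansion \cite[Theorem 5.1.3.5]{Grisvard} states that, near the vertex,
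\[
\bar p=p_{\rm reg}+\operatorname{Im}F,\qquad p_{\rm reg}\in W^{4,q}\subset C^3,\qquad F=\sum_{\lambda\in\frac\pi\omega\mathbb{N},\ 1<\lambda\le3}c_\lambda F_\lambda .
\]
Here $c_\lambda\in\mathbb{R}$, $F_\lambda=z^\lambda$ for noninteger $\lambda$, and $F_\lambda=z^\lambda\log z$ for integer $\lambda$. If $F=0$, the first alternative in \eqref{eq:A} holds.

Otherwise, as $z\to0$, $F'''$ is asymptotic to $cz^{\lambda-3}$ with $\lambda<3$, or to $c\log|z|$, where $c\neq0$. Thus $|F'''|\to\infty$, and $F'''/|F'''|$ converges uniformly in $\theta$ to a continuous function $\Psi(\theta)$. For a unit vector $\nu\in\mathbb{C}$ we have $\partial_\nu^3\bar p=\operatorname{Im}(\nu^3F''')+O(1)$. Given $\theta_0\in[0,\omega]$, choose $\nu$ with $\nu^3\Psi(\theta_0)=i$. Then $\partial_\nu^3\bar p\ge1$ on the intersection of $\Omega$ with a small circular sector around the ray $\theta=\theta_0$. This set is convex, so \eqref{eq:vdC} and Fubini's theorem show that it meets $\{|\bar p|\le t\}$ in a set of measure $O(t^{1/3})$. Finitely many such sectors cover a neighborhood of the vertex in $\Omega$, and the second alternative holds.
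\end{proof}

The counting argument in the next proof is in the spirit of the quantitative Sard theorem \cite{Yomdin}.

\begin{lemma}[sublevel sets]\label{lem:sublevel}
Let $v\in W^{4,q}(\Omega)$ with $q>d$. For all $t,\lambda>0$, and with constants depending on $v$ and $\Omega$,
\[
|\{|v|\le t,\ |D^2v|\ge\lambda\}|\lesssim t^{\frac12}\lambda^{-1},\qquad
|\{|v|\le t,\ |D^3v|\ge\lambda\}|\lesssim t^{\frac13}\lambda^{-\frac43}.
\]
\end{lemma}
\begin{proof}
Let $j\in\{2,3\}$. As $v\in C^3(\overline\Omega)$, we may assume $\lambda\lesssim1$. By polarization, $|D^jv|\lesssim\max_\nu|\partial_\nu^jv|$ for a fixed finite set of unit vectors $\nu$. It thus suffices to treat $\partial_\nu^jv$ in place of $D^jv$.

For almost every line parallel to $\nu$ that meets $\Omega$, the restriction $g$ of $v$ belongs to $W^{4,1}(\mathcal{I})$, where $\mathcal{I}$ is an interval of length at most $\operatorname{diam}\Omega$. Consider the components $\mathcal{I}'$ of $\{|g^{(j)}|>\lambda/2\}$ on which $|g^{(j)}|$ reaches $\lambda$. On all but at most two of them, $|g^{(j)}|=\lambda/2$ at both endpoints. For these components,
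\[
\frac\lambda2\le\int_{\mathcal{I}'}|g^{(4)}|\quad\text{if }j=3,\qquad
\frac\lambda2\le|\mathcal{I}'|\int_{\mathcal{I}'}|g^{(4)}|\quad\text{if }j=2,
\]
because in the second case $g'''$ has a zero in $\mathcal{I}'$. We sum over $\mathcal{I}'$; for $j=2$ we first take square roots and use the Cauchy--Schwarz inequality. The number of components is then at most $2+C(\|g^{(4)}\|_{L^1(\mathcal{I})}/\lambda)^{1/(4-j)}$. Apply \eqref{eq:vdC} on each component and integrate over the lines. The result is a multiple of $(t/\lambda)^{1/j}\lambda^{-1/(4-j)}$.
\end{proof}

\begin{lemma}[a weight]\label{lem:weight}
Under \eqref{eq:A} there is a Lipschitz function $\Lambda\ge0$ on $\overline\Omega$ such that $\bar p$ is of class $C^2$, with $|D^2\bar p|\le\Lambda$, on $\{\Lambda<1\}$, and
\begin{equation}\label{eq:weight}
|\{|\bar p|\le t,\ \Lambda\ge\lambda\}|\lesssim t^{\frac12}\lambda^{-1}+t^{\frac13}\qquad\forall t,\lambda>0 .
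\end{equation}
\end{lemma}
\begin{proof}
Let $Z$ be the compact set of points at which no ball satisfies the first alternative. If $Z=\emptyset$, take $\Lambda=|D^2\bar p|$ and apply Lemma \ref{lem:sublevel}. Otherwise, cover $Z$ by finitely many balls that satisfy the second alternative. Their union $O$ contains $\{\dist(\cdot,Z)\le4\rho\}$ for some $\rho>0$. Choose a smooth $\chi$ that vanishes where $\dist(\cdot,Z)\le\rho$ and equals one where $\dist(\cdot,Z)\ge2\rho$. Then $\chi\bar p\in W^{4,q}(\Omega)$ for some $q>d$, and
\[
\Lambda:=|D^2(\chi\bar p)|+(4-\dist(\cdot,Z)/\rho)_+
\]
is Lipschitz. Near each point of $\{\Lambda<1\}$ we have $\chi=1$. Finally, \eqref{eq:weight} follows from \eqref{eq:A} in $O$, and from Lemma \ref{lem:sublevel} with $v=\chi\bar p$ in $\Omega\setminus O$.
\end{proof}

\subsubsection{Localization of the Ritz error}
We start with a weighted form of the local energy estimates of \cite{NS,DGS}.

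\begin{lemma}[weighted energy estimate]\label{lem:energy}
Let $\sigma\ge0$ have Lipschitz constant $L$, and let $\sigma_T$ be its largest value at the vertices of $T$. For $g\in H_0^1(\Omega)$ and $v=R_\ell g$, and with a constant independent of $\sigma$,
\[
\sum_{T}\sigma_T^2\|\nabla v\|_T^2\lesssim\sum_T\sigma_T^2\|\nabla g\|_T^2+L^2\sum_{T:\,\sigma_T>0}\|v\|_T^2 .
\]
\end{lemma}
\begin{proof}
On $T$, the function $\varpi:=I_\ell(\sigma^2)$ satisfies $0\le\varpi\le\sigma_T^2$ and $|\nabla\varpi|\lesssim L\sigma_T$. Since $\nabla v$ is constant on $T$, we also have $\int_T\varpi|\nabla v|^2\ge\sigma_T^2\|\nabla v\|_T^2/(d+1)$. For $\varphi:=I_\ell(\varpi v)\in\V$,
\[
\|\nabla\varphi-\varpi\nabla v\|_T\lesssim L\sigma_T(\|v\|_T+h_T\|\nabla v\|_T)\lesssim L\sigma_T\|v\|_T .
\]
Insert this in $(\nabla v,\nabla\varphi)_\Omega=(\nabla g,\nabla\varphi)_\Omega$ and use Young's inequality.
\end{proof}

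Slowly varying mesh functions are a familiar tool for $L^2$-estimates on mildly graded meshes \cite{DS}. A slowly varying majorant of $h$ is enough for our purpose, and one exists on every mesh.

\begin{lemma}[$L^2$-estimate]\label{lem:L2}
If $g\in H_0^1(\Omega)$ and $|g|+h|\nabla g|\le h^2$ a.e., then $\|g-R_\ell g\|_\Omega\lesssim\|h^2\|_\Omega$.
\end{lemma}
\begin{proof}
For $\kappa\in(0,1]$ let $\sigma(x):=\max_T(h_T-\kappa\dist(x,T))_+$. This function has Lipschitz constant $\kappa$ and satisfies $\sigma\ge h$. Hence $h_T\le\sigma_T\le2\sigma$ on $T$. Moreover,
\[
\int_\Omega\sigma^4\le\sum_Th_T^4\,|\{\dist(\cdot,T)<h_T/\kappa\}|\lesssim\kappa^{-d}\|h^2\|_\Omega^2 .
\]
The Aubin--Nitsche argument and Lemma \ref{lem:energy} give, with constants independent of $\kappa$,
\begin{align*}
\|g-R_\ell g\|_\Omega\lesssim\|h\nabla(g-R_\ell g)\|_\Omega
&\lesssim\|\sigma\nabla g\|_\Omega+\kappa\|R_\ell g\|_\Omega\\
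&\lesssim\kappa^{-\frac d2}\|h^2\|_\Omega+\kappa\|g-R_\ell g\|_\Omega .
\end{align*}
We fix $\kappa$ small enough to absorb the last term.
\end{proof}

The following lemma separates the pollution from the local error.

\begin{lemma}[near and far field]\label{lem:split}
Let $K$ be a nonempty union of elements, let $g\in H_0^1(\Omega)$ vanish outside $K$, and put $E:=g-R_\ell g$. For every $r>0$ there is a decomposition
\[
E=N+S_\ell\phi,\qquad\|\phi\|_\Omega\lesssim r^{-2}\|E\|_\Omega,
\]
such that $N=E$ in $K$, $N=0$ where $\dist(\cdot,K)>2r+h_{\max}$, and
\begin{equation}\label{eq:near}
\|N\|_{L^\infty(T)}\lesssim|T|^{-\frac12}\|E\|_T\qquad\text{for every element }T\not\subset K .
\end{equation}
In particular, $\|N\|_\Omega\lesssim\|E\|_\Omega$ and $\|N\|_{\Linf}\lesssim\|E\|_{\Linf}$. The constants do not depend on $K$ or $r$.
\end{lemma}
\begin{proof}
Let $v:=-R_\ell g$, so that $E=v$ outside $K$. Choose a smooth $\zeta$ with values in $[0,1]$ and $|D^j\zeta|\lesssim r^{-j}$ for $j\le2$, which vanishes where $\dist(\cdot,K)\le r$ and equals one where $\dist(\cdot,K)\ge2r$. Set $F:=I_\ell(\zeta v)$ and $N:=E-F$. Then $F=0$ in $K$ and $N=I_\ell((1-\zeta)v)$ outside $K$. This gives the properties of $N$.

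Let $\mathcal{M}$ be the set of elements on which $\zeta\not\equiv0$. None of them lies in $K$. We claim that
\begin{equation}\label{eq:cacc}
\sum_{T\in\mathcal{M}}\|\nabla v\|_T^2\lesssim r^{-2}\|E\|_\Omega^2 .
\end{equation}
For the elements with $h_T\ge r/2$ this is an inverse estimate. For the others, apply Lemma \ref{lem:energy} with $\sigma=\dist(\cdot,K)/r$. Indeed, $\sigma_T\ge1/2$ on these elements, $\sigma_T=0$ for $T\subset K$, and $\nabla g=0$ outside $K$.

For $\varphi\in\V$, the function $\Theta\varphi:=\zeta\varphi-I_\ell(\zeta\varphi)$ vanishes on the elements outside $\mathcal{M}$, and $\|\nabla\Theta\varphi\|_T\lesssim h_T(r^{-1}\|\nabla\varphi\|_T+r^{-2}\|\varphi\|_T)$. Since $I_\ell(\zeta\varphi)=0$ in $K$, we have $(\nabla v,\nabla I_\ell(\zeta\varphi))_\Omega=0$. Integration by parts thus gives
\[
(\nabla F,\nabla\varphi)_\Omega=(\nabla v,\nabla\Theta\varphi)_\Omega-(\nabla\Theta v,\nabla\varphi)_\Omega-(2\nabla\zeta\cdot\nabla v+v\Delta\zeta,\varphi)_\Omega .
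\]
By inverse estimates and \eqref{eq:cacc},
\[
|(\nabla F,\nabla\varphi)_\Omega|\lesssim\sum_{T\in\mathcal{M}}\big(r^{-1}\|\nabla v\|_T+r^{-2}\|v\|_T\big)\|\varphi\|_T\lesssim r^{-2}\|E\|_\Omega\|\varphi\|_\Omega .
\]
Define $\phi\in\V$ by $(\phi,\varphi)_\Omega=(\nabla F,\nabla\varphi)_\Omega$ for all $\varphi\in\V$. Then $F=S_\ell\phi$, and $\phi$ obeys the stated bound.
\end{proof}

\subsubsection{Reliability estimates}
We can now prove the main result.

\begin{theorem}[reliability estimates]\label{thm:main}
Assume \eqref{eq:A}. In particular, this covers all problems with $d=2$, $f\in L^q(\Omega)$, and $y_\Omega\in W^{2,q}(\Omega)$ for some $q>2$. For every $\T_\ell\in\mathbb{T}$ and every semi-discrete solution $\uh$,
\[
\|\bar y-\bar y_\ell\|_\Omega+\|\bar p-\bar p_\ell\|_{\Linf}\lesssim\eta_\ell+\xi_\ell^{\frac23},\qquad
\int_\Omega|\bar p|\,|\bar u-\uh|\lesssim\xi_\ell^{\frac43}.
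\]
If \eqref{eq:measure} holds as well, then $\|\bar u-\uh\|_{L^1(\Omega)}\lesssim\xi_\ell^{4\beta/(3+3\beta)}$.
\end{theorem}
\begin{proof}
Write $\xi=\xi_\ell$ and $Q:=\max\{G,\xi^{4/3}\}$. By \eqref{eq:poisson}, \eqref{eq:errors}, and \eqref{eq:control}, it is enough to prove $Q\lesssim\xi^{4/3}$. Since $G\lesssim1$, we may assume that $\xi$ is smaller than any fixed positive number. Remark \ref{rmk:standard}, \eqref{eq:L2}, \eqref{eq:errors}, and $h_{\max}\le\xi^{1/3}$ give
\begin{equation}\label{eq:prelim}
Q\lesssim\xi,\qquad\|S_\ell w\|_\Omega\lesssim Q^{\frac12},\qquad\|(S-S_\ell)\varepsilon_y\|_\Omega\lesssim\xi^{\frac23}Q^{\frac12}\lesssim\xi^{\frac76}.
\end{equation}
The argument has four steps.

\underline{Step 1.} (decomposition of $\ee$)
Take $\Lambda$ from Lemma \ref{lem:weight}, and let $L\ge1$ be a Lipschitz constant for it. Put $\lambda_k:=2^{k+3}L\xi^{1/3}$, so that $Lh_{\max}\le\lambda_0/8$. Let $m$ be the first index with $\lambda_m\ge\xi^{1/6}$. For small $\xi$ we have $m\ge1$ and $\lambda_m\le2\xi^{1/6}\le1/2$.

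We assign a level to each vertex $\mathtt{v}$ of $\T_\ell$, including those on $\partial\Omega$. The level is $0$ if $\Lambda(\mathtt{v})<\lambda_1$. Otherwise it is the largest $k\le m$ with $\Lambda(\mathtt{v})\ge\lambda_k$. Let $\psi_k$ be the sum of the nodal basis functions of level $k$, and let $K_k$ be its support. Set
\[
g_k:=\psi_k(\bar p-I_\ell\bar p),\qquad E_k:=g_k-R_\ell g_k .
\]
Since $\sum_k\psi_k=1$ and $\hat p=\bar p+S\varepsilon_y$,
\begin{equation}\label{eq:decomp}
\ee=\sum_kE_k+(S-S_\ell)\varepsilon_y .
\end{equation}
Lemma \ref{lem:split}, with $K=K_k$ and $r=r_k:=\lambda_k/(8L)$, gives $E_k=N_k+S_\ell\phi_k$; for an empty level all three functions are zero. As $L(2r_k+2h_{\max})\le\lambda_k/2$,
\begin{equation}\label{eq:support}
N_k=0\quad\text{outside }U_k:=\{\Lambda\ge\lambda_k/2\},\qquad k\ge1 .
\end{equation}

For $k<m$ we have $\Lambda\le3\lambda_k<1$ on $K_k$. Hence $|g_k|+h|\nabla g_k|\lesssim\lambda_kh^2$, and Lemma \ref{lem:L2} yields
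\begin{equation}\label{eq:Ek}
\|E_k\|_\Omega\lesssim\lambda_k\xi,\qquad k<m .
\end{equation}
For the last level we use the estimator. By \eqref{eq:poisson}, \eqref{eq:prelim}, \eqref{eq:decomp}, and \eqref{eq:Ek},
\begin{equation}\label{eq:Em}
E_m=\ee-B,\qquad\|\ee\|_{\Linf}\lesssim\xi,\qquad\|B\|_\Omega\lesssim\xi^{\frac76},
\end{equation}
where $B:=\sum_{k<m}E_k+(S-S_\ell)\varepsilon_y$.

\underline{Step 2.} (estimation of the far field)
From \eqref{eq:Ek} and \eqref{eq:Em},
\[
\sum_{k=0}^m\|\phi_k\|_\Omega\lesssim\sum_{k<m}\lambda_k^{-1}\xi+\lambda_m^{-2}\xi\lesssim\xi^{\frac23}.
\]
Since $(S_\ell\phi_k,w)_\Omega=(\phi_k,S_\ell w)_\Omega$, we infer from \eqref{eq:prelim} that
\begin{equation}\label{eq:far}
\sum_{k=0}^m|(S_\ell\phi_k,w)_\Omega|+|((S-S_\ell)\varepsilon_y,w)_\Omega|\lesssim\xi^{\frac23}Q^{\frac12}.
\end{equation}

\underline{Step 3.} (estimation of the near field)
Let $1\le k\le m$ and $t:=(Q\lambda_k)^{2/3}$. From $\lambda_k^8\lesssim\xi^{4/3}\le Q$ we get $\lambda_k^6\lesssim t$, that is, $t^{1/3}\lesssim t^{1/2}/\lambda_k$. Estimates \eqref{eq:mass} and \eqref{eq:weight} then give
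\[
\|w\|_{U_k}^2\lesssim\|w\|_{L^1(U_k)}\lesssim t^{\frac12}\lambda_k^{-1}+Qt^{-1}=2Q^{\frac13}\lambda_k^{-\frac23}.
\]
Together with \eqref{eq:support} and \eqref{eq:Ek}, this implies
\begin{equation}\label{eq:low}
\sum_{k<m}|(N_k,w)_\Omega|\lesssim\lambda_0\xi+\sum_{1\le k<m}\xi\lambda_k^{\frac23}Q^{\frac16}\lesssim\xi^{\frac43}+\xi^{\frac{10}9}Q^{\frac16}.
\end{equation}
Define $B^*:=|B|$ in $K_m$ and $B^*:=|T|^{-1/2}\|B\|_T$ on every other element $T$, so that $\|B^*\|_\Omega=\|B\|_\Omega$. Since $N_m=E_m$ in $K_m$, \eqref{eq:near} and \eqref{eq:Em} show that $|N_m|\lesssim\xi+B^*$. Therefore
\begin{equation}\label{eq:top}
|(N_m,w)_\Omega|\lesssim\xi\|w\|_{L^1(U_m)}+\xi^{\frac76}\|w\|_{U_m}\lesssim\xi^{\frac89}Q^{\frac13}+\xi^{\frac{10}9}Q^{\frac16}.
\end{equation}

\underline{Step 4.} (conclusion)
Insert \eqref{eq:far}, \eqref{eq:low}, and \eqref{eq:top} in \eqref{eq:G}. For $X:=Q\xi^{-4/3}$ we obtain $X\lesssim1+X^{1/6}+X^{1/3}+X^{1/2}$. Hence $X\lesssim1$.
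\end{proof}

\begin{remark}[the mesh term]\label{rmk:mesh}
For $d=2$, shape regularity gives $h_{\max}^3\lesssim\|h^2\|_\Omega$. If also $|\uh+f|\ge c_0>0$ a.e., then $\|h^2\|_\Omega\le\eta_{st,2}/c_0$, and Theorem \ref{thm:main} holds with $\eta_\ell$ in place of $\xi_\ell$. An example is $f=0$, $ab\ne0$, and a bang-bang $\uh$. A bang-bang semi-discrete solution always exists by Lyapunov's convexity theorem, because $S_\ell\mathfrak{u}$ depends on only finitely many moments of $\mathfrak{u}$.
\end{remark}

\subsection{Quasi-uniform meshes}\label{sec:uniform}
On quasi-uniform meshes the Ritz projection satisfies
\begin{equation}\label{eq:maxstab}
\|R_\ell g\|_{\Linf}\lesssim\iota_\ell\|g\|_{\Linf}\qquad\forall g\in H_0^1(\Omega)\cap C(\overline\Omega);
\end{equation}
see \cite{Schatz} for $d=2$ and \cite{LV} for $d=3$. This gives pointwise control of every level. Since $h_{\max}^2\lesssim\xi_\ell$ on such meshes, the next result raises the exponent $2/3$ to $3/4$, up to a logarithm.

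\begin{theorem}[order $3/2$]\label{thm:uniform}
Let $\bar p\in W^{4,3d/2}(\Omega)$, as in Lemma \ref{lem:sufficient}(iii) with $q=3d/2$, and let $\mathbb{T}$ be quasi-uniform. Then, with constants that also depend on the quasi-uniformity constant,
\[
\|\bar y-\bar y_\ell\|_\Omega+\|\bar p-\bar p_\ell\|_{\Linf}\lesssim\iota_\ell h_{\max}^{3/2}.
\]
If \eqref{eq:measure} holds as well, then $\|\bar u-\uh\|_{L^1(\Omega)}\lesssim(\iota_\ell^2h_{\max}^3)^{\beta/(1+\beta)}$.
\end{theorem}
\begin{proof}
In this proof $h$ stands for $h_{\max}$. We first show that $G\lesssim\iota_\ell^2h^3$, for which we may assume $8h^{1/4}\le1$.

\underline{Step 1.} (a mesh-dependent weight)
The function
\[
\Gamma(x):=\max_{x'\in\overline\Omega}\big(|D^2\bar p(x')|^{\frac12}-h^{-\frac14}|x-x'|\big)
\]
has Lipschitz constant $L:=h^{-1/4}$, and $|D^2\bar p|^{1/2}\le\Gamma\lesssim1$. Let the maximum be attained at $x'$, and put $s:=|x-x'|$. Since $D^3\bar p\in C^{0,1/3}(\overline\Omega)$,
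\[
\Gamma(x)^2+h^{-\frac12}s^2\le|D^2\bar p(x')|\le|D^2\bar p(x)|+|D^3\bar p(x)|s+Cs^{\frac43}.
\]
By Young's inequality,
\begin{equation}\label{eq:Gamma}
\Gamma^2\lesssim|D^2\bar p|+h^{\frac12}|D^3\bar p|^2+h .
\end{equation}

\underline{Step 2.} (decomposition of $\ee$)
We repeat the construction that led to \eqref{eq:decomp} and \eqref{eq:support}, with $\Gamma$ in place of $\Lambda$, with $\lambda_k:=2^kh^{1/2}$, and with no upper limit on $k$. The inequality $Lh\le\lambda_0/8$ holds again, and $O(\iota_\ell)$ levels are nonempty. On $K_k$ we have $|D^2\bar p|\le9\lambda_k^2$. Lemma \ref{lem:L2} and \eqref{eq:maxstab} give $\|E_k\|_\Omega\lesssim h^2\lambda_k^2$ and $\|E_k\|_{\Linf}\lesssim\kappa\lambda_k^2$, where $\kappa:=\iota_\ell h^2$. Thus $\|\phi_k\|_\Omega\lesssim h^{3/2}$ and, by \eqref{eq:support} and \eqref{eq:Gamma},
\[
\sum_k|N_k|\le F_2+F_3+C\kappa h,\qquad F_2:=C\kappa|D^2\bar p|,\quad F_3:=C\kappa h^{\frac12}|D^3\bar p|^2 .
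\]

\underline{Step 3.} (conclusion)
For $j\in\{2,3\}$ we have $\int_\Omega F_j|w|\le G/8+(b-a)\int_{\{|\bar p|<8F_j\}}F_j$. We split the last integral according to $\lambda\le|D^j\bar p|<2\lambda$, with dyadic $\lambda\lesssim1$. Lemma \ref{lem:sublevel} bounds it by a multiple of
\[
\sum_\lambda(\kappa\lambda)^{\frac32}\lambda^{-1}\lesssim\kappa^{\frac32}\quad(j=2),\qquad
\sum_\lambda(\kappa h^{\frac12}\lambda^2)^{\frac43}\lambda^{-\frac43}\lesssim(\kappa h^{\frac12})^{\frac43}\quad(j=3).
\]
By \eqref{eq:L2}, $\|\hat y-\bar y_\ell\|_\Omega\lesssim h^2$ and $\|\varepsilon_y\|_\Omega+\|S_\ell w\|_\Omega\lesssim G^{1/2}+h^2$. So \eqref{eq:G} becomes
\[
G\le\tfrac12G+C\iota_\ell^{\frac32}h^3+C\iota_\ell h^{\frac32}(G^{\frac12}+h^2),
\]
and $G\lesssim\iota_\ell^2h^3$ follows. Finally, \eqref{eq:maxstab} and the standard bound
\begin{equation}\label{eq:Linf}
\|(S-S_\ell)g\|_{\Linf}\lesssim h^{2-\frac d2}\|g\|_\Omega
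\end{equation}
for quasi-uniform meshes give $\|\ee\|_{\Linf}\lesssim\kappa+\|\varepsilon_y\|_\Omega$. It remains to apply \eqref{eq:errors} and \eqref{eq:control}.
\end{proof}

\section{Examples}\label{sec:examples}

We now show that the exponents in Theorems \ref{thm:main} and \ref{thm:uniform} are optimal. In each example the data are fixed and only the mesh varies.

\begin{theorem}[sharpness]\label{thm:sharp}
Let $\Omega=(0,1)^2$, $a=-1$, $b=1$, and $f=0$. For each of the following statements there is a desired state $y_\Omega\in\bigcap_{q<\infty}W^{2,q}(\Omega)$, with $\bar p\in W^{4,\infty}(\Omega)$, for which it holds.
\begin{enumerate}
\item[(i)] Along a sequence of uniform meshes, $h_{\max}\to0$ and $\|\bar y-\bar y_\ell\|_\Omega\gtrsim\iota_\ell^{-1}h_{\max}^{3/2}$.
\item[(ii)] Along a shape regular sequence of meshes, $\xi_\ell\to0$ and $\|\bar y-\bar y_\ell\|_\Omega\gtrsim|\log\xi_\ell|^{-C}\xi_\ell^{2/3}$ for some constant $C$.
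\end{enumerate}
\end{theorem}

Both statements hold for every choice of $\uh$. Since $\eta_\ell\le\xi_\ell$, part (ii) also covers the situation of Remark \ref{rmk:mesh}.

We prescribe $\bar p\in W^{4,\infty}(\Omega)\cap H_0^1(\Omega)$, put $\bar u:=1$ where $\bar p<0$ and $\bar u:=-1$ elsewhere, and set $y_\Omega:=S\bar u+\Delta\bar p$. By \eqref{eq:opt}, $\bar u$ is optimal and $\bar p$ is its adjoint state. Odd reflection and the Calder\'on--Zygmund inequality give
\begin{equation}\label{eq:CZ}
\|D^2Sg\|_{L^q(\Omega)}\le Cq\|g\|_{\Linf},\qquad2\le q<\infty,
\end{equation}
so $y_\Omega$ has the stated regularity. Note that $\bar p_\ell=R_\ell\bar p+S_\ell\varepsilon_y$. We write $Y:=\|\varepsilon_y\|_\Omega$.

\subsection{A local lower bound}
In both examples $\bar p$ is negative on strips whose width is comparable to the mesh size and varies along the strip. The discrete adjoint state cannot reproduce all these widths.

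Fix a smooth $4$-periodic function $\mu$ with $\mu=-1$ on $[0,1]$ and $\mu=-1/4$ on $[2,3]$. Let $\Pi$ be the piecewise linear interpolant of $s\mapsto s^2$ at the integers. Given $H,\varrho>0$, put $\delta:=H\varrho^3$. A \emph{cell} with center line $x_1=c$ is a rectangle
\[
\mathcal{C}=(c-\varrho,c+\varrho)\times(8j\varrho,(8j+5)\varrho)\subset\Omega,\qquad j\in\mathbb{Z}.
\]
On it we use the coordinates $s:=(x_1-c)/H$ and $\tau:=x_2/\varrho-8j$.

\begin{lemma}[lower bound on a cell]\label{lem:cell}
Consider a sequence of meshes, of numbers $H,\varrho$ with $H/\varrho\to0$, of cells $\mathcal{C}$, and of functions $z\in H^2(\mathcal{C})$. Suppose that, uniformly on $\mathcal{C}$,
\begin{equation}\label{eq:cell}
\begin{aligned}
\bar p&=\delta\big(s^2+\mu(\tau)\big)+o(\delta)(1+s^2),\\
\bar p_\ell&=\delta\big(\Pi(s)+\mu(\tau)\big)+z(c,x_2)+o(\delta)(1+s^2).
\end{aligned}
\end{equation}
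Then $\|D^2z\|_{\mathcal{C}}+\|Sw\|_{\mathcal{C}}$ is not $o(H\varrho^2)$.
\end{lemma}
\begin{proof}
Assume the contrary. On $\mathcal{C}$, $z$ differs from an affine function by at most $C\varrho\|D^2z\|_{\mathcal{C}}=o(\delta)$. In \eqref{eq:cell} we can thus replace $z(c,x_2)$ by $\delta\alpha(\tau)$, with $\alpha$ affine.

Fix nonnegative $\varphi_1\in C_0^\infty(-1,1)$ and $\varphi_2\in C_0^\infty(0,1)$, with $\varphi_1=1$ near $0$ and $\varphi_2\not\equiv0$. For $i\in\{0,2,4\}$ let $\Phi_i:=\varphi_1((x_1-c)/\varrho)\varphi_2(\tau-i)$. Then
\begin{equation}\label{eq:test}
|(w,\Phi_i)_\Omega|=|(Sw,\Delta\Phi_i)_\Omega|\lesssim\varrho^{-1}\|Sw\|_{\mathcal{C}}=o(H\varrho).
\end{equation}
What follows applies far enough along the sequence.

Suppose that $\alpha<-1/16$ on $[i,i+1]$ for some $i\in\{0,4\}$. For $\tau$ in this interval, $\bar p_\ell<0$ if $|s|\le1.01$, because $\Pi(1.01)=1.03$. Also, $\bar p>0$ if $|s|\ge1.005$. Hence $w\ge0$ for all $s$, and $w=2$ for $1.005\le|s|\le1.01$. This gives $(w,\Phi_i)_\Omega\gtrsim H\varrho$, against \eqref{eq:test}.

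So $\alpha\ge-1/16$ at a point of $[0,1]$ and at a point of $[4,5]$, and therefore on $[2,3]$. For $\tau\in[2,3]$ we then have $\bar p_\ell>0$ if $|s|\ge3/8$, because $\Pi(s)\ge\max\{|s|,s^2\}$. Also, $\bar p<0$ if $|s|\le7/16$. Hence $w\le0$ for all $s$, and $w=-2$ for $3/8\le|s|\le7/16$. This contradicts \eqref{eq:test} for $i=2$.
\end{proof}

Below, $n$ runs through $\{4,8,16,\dots\}$. We fix $\vartheta\in C_0^\infty(0,1)$ with $\vartheta=1$ on $[\frac14,\frac34]$, and $\chi\in C_0^\infty(\frac12,1)$ with $\chi=1$ on $[\frac58,\frac78]$. The functions $\chi_n:=\chi(n\,\cdot)$ are supported in the disjoint intervals $\mathcal{I}_n:=(\frac1{2n},\frac1n)$. We shall use the embedding $H^2(\Omega)\hookrightarrow C^{0,9/10}(\overline\Omega)$ in the form
\begin{equation}\label{eq:holder}
|z(x)-z(c,x_2)|\lesssim(H|s|)^{\frac9{10}}\|z\|_{H^2(\Omega)} .
\end{equation}

\subsection{Uniform meshes}

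\begin{proof}[Proof of Theorem \ref{thm:sharp}(i)]
Let $H_n:=2^{-n}$, $\varrho_n:=H_n^{1/3}$, and
\[
\bar p(x):=\vartheta(x_1)\vartheta(x_2)\Big[(x_1-\tfrac12)^2+\sum_nH_n^2\,\chi_n(x_2-\tfrac12)\,\mu(x_2/\varrho_n)\Big].
\]
The derivatives of order $k\le4$ of the $n$th summand are $O(H_n^{2-k/3})$, so $\bar p\in W^{4,\infty}(\Omega)$. Fix $n$ and drop it from $H_n$ and $\varrho_n$; then $\delta=H^2$. The mesh consists of squares of side $H$, cut by parallel diagonals.

Let $\varphi_{\mathtt{v}}$ be the basis function of an interior vertex. The functional $g\mapsto(\nabla(g-I_\ell g),\nabla\varphi_{\mathtt{v}})_\Omega$ vanishes on cubic polynomials. Indeed, the stiffness matrix is the five-point stencil, and $\varphi_{\mathtt{v}}$ is symmetric about $\mathtt{v}$ with integral $H^2$. The value of this functional at $\bar p$ is thus $O(H^4)$. It follows that $|(\nabla(\bar p-I_\ell\bar p),\nabla\varphi)_\Omega|\lesssim H^2\|\varphi\|_\Omega$ for $\varphi\in\V$, that is, $R_\ell\bar p=I_\ell\bar p+S_\ell\phi$ with $\|\phi\|_\Omega\lesssim H^2$.

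Suppose that $Y\le H^{3/2}/n$ for infinitely many $n$, and let $z:=S(\phi+\varepsilon_y)$. By \eqref{eq:L2} and \eqref{eq:Linf},
\[
\|z\|_{H^2(\Omega)}+\|Sw\|_\Omega\lesssim H^{\frac32}/n,\qquad\|\bar p_\ell-I_\ell\bar p-z\|_{\Linf}\lesssim H^{\frac52}.
\]
There are at least a constant times $(n\varrho)^{-1}$ disjoint cells with $c=1/2$ on whose $2H$-neighborhoods $\vartheta(x_1)=\vartheta(x_2)=\chi_n(x_2-\frac12)=1$. On each of them, $I_\ell\bar p=\delta(\Pi(s)+\mu(\tau))+O(H^4\varrho^{-2})$, so \eqref{eq:cell} holds by \eqref{eq:holder}. On at least one of them,
\[
\|D^2z\|_{\mathcal{C}}+\|Sw\|_{\mathcal{C}}\lesssim(n\varrho)^{\frac12}H^{\frac32}/n=n^{-\frac12}H\varrho^2 .
\]
This contradicts Lemma \ref{lem:cell}. Hence $Y>H^{3/2}/n$ for large $n$, and $n$ is comparable to $\iota_\ell$.
\end{proof}

\subsection{Graded meshes}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(ii)]
For each $n$, define
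\[
r:=2^{-n},\qquad H:=r^5,\qquad\varrho:=r^{7/3},\qquad\delta=H\varrho^3=r^{12},
\]
together with $P(x):=\pi^{-2}r^4\cos^2(\pi x_1/r)$ and $\zeta(x):=\chi_n(x_1)\vartheta(x_2)$. Put
\[
p_n:=\zeta\,\big(P+\delta\mu(x_2/\varrho)\big),\qquad\bar p:=\sum_np_n .
\]
The $p_n$ have disjoint supports, and $|D^kp_n|\lesssim r^{4-k}$ for $k\le4$. Thus $\bar p\in W^{4,\infty}(\Omega)\cap H_0^1(\Omega)$. We now fix a large $n$ and write $A\lessapprox B$ if $A\le Cn^CB$ with $C$ independent of $n$. The argument has five steps.

\underline{Step 1.} (the mesh)
The function $P$ vanishes on the lines $x_1=c$ with $c\in(\mathbb{Z}+\frac12)r$. Tile each strip $|x_1-c|\le n^2H$ with dyadic squares of side $H$. On both sides of it, add one column of dyadic squares of each of the sides $H/2,H/4,\dots,r^{14}$. Tile the rest of the plane with dyadic squares of side $r^{14}$, which we call fine. Cut all squares by parallel diagonals, and join each hanging node to the opposite vertex of the triangle on whose side it lies.

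The result is a conforming mesh $\T^\#$ with finitely many element shapes. It has period $r$ in $x_1$ and period $H$ in $x_2$. Let $\T_\ell$ agree with $\T^\#$ in the band $\mathcal{I}_n\times(0,1)$, and let it consist of halves of fine squares in the rest of $\Omega$. This mesh is conforming, since the endpoints of $\mathcal{I}_n$ are multiples of $r$. For both meshes, the part of $\Omega$ that is not covered by fine squares has area $O(n^2r^4)$. Therefore
\begin{equation}\label{eq:hsize}
\|h\|_\Omega\lesssim nr^7,\qquad\|h^2\|_\Omega+h_{\max}^3\lesssim nr^{12},\qquad\iota_\ell\lesssim n .
\end{equation}

Let $D$ be $\Omega$ or a dyadic square of side $H$. Every continuous piecewise linear $\varphi$ on either mesh satisfies the discrete Sobolev inequality
\begin{equation}\label{eq:sobolev}
\|\varphi\|_{L^\infty(D)}\lesssim n^{\frac12}\big(\|\nabla\varphi\|_D+|D|^{-\frac12}\|\varphi\|_D\big).
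\end{equation}
After scaling $D$ to unit size, this follows from the inverse estimate between $L^\infty$ and $L^n$, and from $\|\varphi\|_{L^n}\lesssim n^{1/2}\|\varphi\|_{H^1}$.

\underline{Step 2.} (the periodic Ritz projection)
Let $v$ be the Ritz projection of $P$ on the torus $\mathbb{R}^2/\mathbb{Z}^2$ with mesh $\T^\#$, normalized so that $E:=P-v$ has mean zero. C\'ea's lemma and the Aubin--Nitsche argument give
\begin{equation}\label{eq:E}
\|\nabla E\|_\Omega\lesssim r^2\|h\|_\Omega\lesssim nr^9,\qquad\|E\|_\Omega\lesssim H\|\nabla E\|_\Omega\lesssim nr^{14}.
\end{equation}
By uniqueness, $E$ has the periods of $\T^\#$. On each dyadic square $D$ of side $H$ we thus have $\|\nabla E\|_D+H^{-1}\|E\|_D\lesssim(rH)^{1/2}nr^9=n\delta$. The function $E$ differs from its interpolant by the interpolation error of $P$, which is $O(\delta)$ and has gradient $O(\delta/H)$. Hence \eqref{eq:sobolev} yields
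\begin{equation}\label{eq:Esup}
\|E\|_{\Linf}\lesssim n^{\frac32}\delta .
\end{equation}

Fix a zero line $x_1=c$ of $P$, and let $P_H(x_1)$ be the piecewise linear interpolant of $P$ on the grid $H\mathbb{Z}$. For $|s|\le n^2-1$ the mesh is uniform, so periodicity in $x_2$ forces $v$ to depend on $x_1$ only. Testing with hat functions of $x_1$ shows that $P_H-v$ is affine there. By \eqref{eq:Esup}, $P_H-v=O(n^{3/2}\delta)$ everywhere. These two facts give $|P_H-v-E(c,0)|\lesssim n^{-1/2}\delta|s|$ for all $s$. Since $\varrho/r\to0$, we obtain, for $|x_1-c|<\varrho$,
\begin{equation}\label{eq:profile}
P=\delta s^2(1+o(1)),\qquad v=\delta\Pi(s)-E(c,0)+o(\delta)(1+s^2).
\end{equation}

\underline{Step 3.} (the discrete adjoint state)
Let $z:=S\varepsilon_y$, $\tilde p:=\bar p-\zeta P$, and $W:=\zeta v+\tilde p+z$. Then $\hat p=W+\zeta E$. We claim that
\begin{equation}\label{eq:W}
\|\bar p_\ell-W\|_{\Linf}\lessapprox r^{14}+r^5Y .
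\end{equation}
We first bound the elementwise Hessian of $W$. Outside the fine squares, $|P|+|\nabla P|\lessapprox r^7$. With \eqref{eq:hsize} and \eqref{eq:E}, this gives
\[
\|hD^2(\zeta v)\|_\Omega\lessapprox\|hv\|_\Omega+\|h\nabla v\|_\Omega\lessapprox r^{14}.
\]
In the band, $|D^2\tilde p|\lesssim\delta\varrho^{-2}\le r^7$. Outside it, $|D^2\tilde p|\lesssim1$ and $h\lesssim r^{14}$. Also, $\|hD^2z\|_\Omega\lesssim r^5Y$. Therefore
\[
\|W-I_\ell W\|_{\Linf}+\|\nabla(W-I_\ell W)\|_\Omega\lesssim\|hD^2W\|_\Omega\lessapprox r^{14}+r^5Y .
\]
Next, let $\varphi\in\V$. The function $I_\ell(\zeta\varphi)$ vanishes outside the open band, so it is an admissible test function on the torus. Thus
\[
(\nabla(\zeta E),\nabla\varphi)_\Omega=\big(\nabla E,\nabla(\zeta\varphi-I_\ell(\zeta\varphi))\big)_\Omega+(E,2\nabla\zeta\cdot\nabla\varphi+\varphi\Delta\zeta)_\Omega,
\]
and $\|\nabla R_\ell(\zeta E)\|_\Omega\lessapprox H\|\nabla E\|_\Omega+\|E\|_\Omega\lessapprox r^{14}$. We obtain \eqref{eq:W} by applying \eqref{eq:sobolev} to $\bar p_\ell-I_\ell W=R_\ell(W-I_\ell W)+R_\ell(\zeta E)$.

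\underline{Step 4.} (upper bound for $\xi_\ell$)
The usual bubble function arguments for the Poisson problem (see \cite{Verfurth} and the proof of \cite[Lemma 3.4]{Fuica}) give
\begin{align*}
\eta_{st,2}&\lesssim\|h\nabla(\hat y-\bar y_\ell)\|_\Omega+\|h^2\uh\|_\Omega,\\
\eta_{adj,\infty}&\lesssim\|\ee\|_{\Linf}+\max_Th_T\|\bar y_\ell-y_\Omega\|_T .
\end{align*}
By C\'ea's lemma, H\"older's inequality, and \eqref{eq:CZ} with $q=n$,
\[
\|\nabla(\hat y-\bar y_\ell)\|_\Omega\lesssim\|hD^2\hat y\|_\Omega\lesssim nH(n^2r^4)^{\frac12-\frac1n}+r^{14}\lessapprox r^7 .
\]
For the adjoint estimator we use $\ee=\zeta E+W-\bar p_\ell$ together with \eqref{eq:Esup} and \eqref{eq:W}. We also use $\bar y_\ell-y_\Omega=\varepsilon_y-\Delta\bar p$ and $h^2|\Delta\bar p|\lesssim r^{12}$. With \eqref{eq:hsize}, this gives
\begin{equation}\label{eq:xi}
\eta_{st,2}\lessapprox r^{12},\qquad\xi_\ell\lessapprox r^{12}+r^5Y .
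\end{equation}

\underline{Step 5.} (lower bound for $Y$)
Suppose that $Y\le r^8/n$ for infinitely many $n$. Then $\|z\|_{H^2(\Omega)}+\|Sw\|_\Omega\lesssim Y+\eta_{st,2}\lesssim r^8/n$. There are at least a constant times $(nr\varrho)^{-1}$ disjoint cells that are centered on zero lines of $P$ and lie in $\{\zeta=1\}$. On each of them, $\bar p=P+\delta\mu(\tau)$ and $W=v+\delta\mu(\tau)+z$. By \eqref{eq:holder}, \eqref{eq:profile}, and \eqref{eq:W}, the expansions \eqref{eq:cell} hold with $z-E(c,0)$ in place of $z$. On at least one of these cells,
\[
\|D^2z\|_{\mathcal{C}}+\|Sw\|_{\mathcal{C}}\lesssim(nr\varrho)^{\frac12}r^8/n=n^{-\frac12}H\varrho^2,
\]
which contradicts Lemma \ref{lem:cell}.

Hence $Y>r^8/n$ for large $n$, and \eqref{eq:xi} gives $\xi_\ell\lessapprox Y^{3/2}$. Since $Y\lesssim1$, it also gives $\xi_\ell\lessapprox r^5$. Thus $\xi_\ell\to0$ and $n\lesssim|\log\xi_\ell|$, which proves (ii).
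\end{proof}

\begin{thebibliography}{99}

\bibitem{AO}
{\sc M.~Ainsworth and J.~T. Oden}, {\em A posteriori error estimation in finite element analysis}, Wiley-Interscience, New York, 2000.

\bibitem{AORS}
{\sc A.~Allendes, E.~Ot\'arola, R.~Rankin, and A.~J. Salgado}, {\em An a posteriori error analysis for an optimal control problem with point sources}, ESAIM Math. Model. Numer. Anal., 52 (2018), pp.~1617--1650.

\bibitem{BS}
{\sc S.~C. Brenner and L.~R. Scott}, {\em The mathematical theory of finite element methods}, third ed., Springer, New York, 2008.

\bibitem{CCW}
{\sc A.~Carbery, M.~Christ, and J.~Wright}, {\em Multidimensional van der Corput and sublevel set estimates}, J. Amer. Math. Soc., 12 (1999), pp.~981--1015.

\bibitem{CM}
{\sc E.~Casas and M.~Mateos}, {\em State error estimates for the numerical approximation of sparse distributed control problems in the absence of Tikhonov regularization}, Vietnam J. Math., 49 (2021), pp.~713--738.

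\bibitem{DH}
{\sc K.~Deckelnick and M.~Hinze}, {\em A note on the approximation of elliptic control problems with bang-bang controls}, Comput. Optim. Appl., 51 (2012), pp.~931--939.

\bibitem{DGS}
{\sc A.~Demlow, J.~Guzm\'an, and A.~H. Schatz}, {\em Local energy estimates for the finite element method on sharply varying grids}, Math. Comp., 80 (2011), pp.~1--9.

\bibitem{DS}
{\sc A.~Demlow and R.~Stevenson}, {\em Convergence and quasi-optimality of an adaptive finite element method for controlling $L_2$ errors}, Numer. Math., 117 (2011), pp.~185--218.

\bibitem{Fuica}
{\sc F.~Fuica}, {\em A posteriori error estimates for a bang-bang optimal control problem}, arXiv:2409.03064, 2024.

\bibitem{FJ25}
{\sc F.~Fuica and N.~Jork}, {\em Adaptive finite element method for an unregularized semilinear optimal control problem}, arXiv:2505.04439, 2025.

\bibitem{FJ26}
{\sc F.~Fuica and N.~Jork}, {\em Error estimates for an unregularized optimal control problem for the stationary Navier--Stokes equations}, arXiv:2605.01633, 2026.

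\bibitem{GKVW}
{\sc F.~Gaspoz, C.~Kreuzer, A.~Veeser, and W.~Wollner}, {\em A posteriori error analysis for optimization with PDE constraints}, arXiv:2503.13170, 2025.

\bibitem{GT}
{\sc D.~Gilbarg and N.~S. Trudinger}, {\em Elliptic partial differential equations of second order}, Springer, Berlin, 2001.

\bibitem{Grisvard}
{\sc P.~Grisvard}, {\em Elliptic problems in nonsmooth domains}, Pitman, Boston, 1985.

\bibitem{Hinze}
{\sc M.~Hinze}, {\em A variational discretization concept in control constrained optimization: the linear-quadratic case}, Comput. Optim. Appl., 30 (2005), pp.~45--61.

\bibitem{Jork}
{\sc N.~Jork}, {\em Finite element error analysis of affine optimal control problems}, ESAIM Control Optim. Calc. Var., 30 (2024), Paper No.~60.

\bibitem{LV}
{\sc D.~Leykekhman and B.~Vexler}, {\em Finite element pointwise results on convex polyhedral domains}, SIAM J. Numer. Anal., 54 (2016), pp.~561--587.

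\bibitem{NS}
{\sc J.~A. Nitsche and A.~H. Schatz}, {\em Interior estimates for Ritz--Galerkin methods}, Math. Comp., 28 (1974), pp.~937--958.

\bibitem{Schatz}
{\sc A.~H. Schatz}, {\em A weak discrete maximum principle and stability of the finite element method in $L_\infty$ on plane polygonal domains. I}, Math. Comp., 34 (1980), pp.~77--91.

\bibitem{Verfurth}
{\sc R.~Verf\"urth}, {\em A posteriori error estimation techniques for finite element methods}, Oxford University Press, Oxford, 2013.

\bibitem{W13}
{\sc D.~Wachsmuth}, {\em Adaptive regularization and discretization of bang-bang optimal control problems}, Electron. Trans. Numer. Anal., 40 (2013), pp.~249--267.

\bibitem{W15}
{\sc D.~Wachsmuth}, {\em Robust error estimates for regularization and discretization of bang-bang control problems}, Comput. Optim. Appl., 62 (2015), pp.~271--289.

\bibitem{Yomdin}
{\sc Y.~Yomdin}, {\em The geometry of critical and near-critical values of differentiable mappings}, Math. Ann., 264 (1983), pp.~495--515.

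\end{thebibliography}

\end{document}
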